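\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}
\title{The Average Errors of Maximum Entropy\\ Itemset Estimates Have a Bounded Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A recommender system often needs the frequency of a combination of items when only its sub-combinations have been counted.
The maximum entropy estimate fills this gap, and Pagh and Stöckel found it remarkably accurate on average over the triples of several real data sets.
On a single itemset it can be far off.
Can the data make it fail on \emph{typical} itemsets, or is some average accuracy forced on all data?

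We study the estimate of a $k$-itemset from the exact frequencies of its proper subsets.
The error is measured in total variation, which is $2^{k-1}$ times the error in the frequency, and $\varepsilon_k$ denotes its mean over all $k$-itemsets.
We show that:
1) For every distribution, $\varepsilon_1+\varepsilon_2+\cdots$ is at most an absolute constant. Hence the mean error over any $L$ itemset sizes is $\Oh(1/L)$, where the pinning lemma gives $\Oh(1/\sqrt L)$.
2) If items are dropped from transactions independently at a fixed positive rate, then \emph{every} $k$-itemset has error $\Oh(1/\sqrt k)$.

Both bounds are tight up to constant factors: the first for between $\sqrt K$ and $K$ consecutive sizes starting at a large size $K$, and the second for rates up to $0.38$.
The hard instances are built from customer types that buy each product on their list with probability $(\sqrt5-1)/2$.
\end{abstract}

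\section{Introduction}\label{sec:int}

A shop that wants to recommend a product must estimate how often it is bought together with the products a customer already has.
When the frequency of this itemset is unknown but those of its proper subsets are known, one can use the distribution of largest entropy that agrees with the known frequencies.
The result is the maximum entropy (maxent) estimate.

Pagh and Stöckel~\cite{PS} tested this estimate on the triples of several real data sets and found it surprisingly precise on average.
Their working hypothesis is that real data has weak dependencies of the highest order.
But an average over itemsets could also be small for a different reason.
All itemsets are marginals of one distribution, and this may prevent too many of them from misleading the estimator at once.
So consider the question:
\emph{If an adversary chooses the data, and we then choose an itemset at random, how large can the expected error of the maxent estimate be?}

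In this paper we show that the adversary has only a constant amount of error to divide among all itemset sizes, regardless of the number of items.

\subsection{Motivating examples}

{\bf Bundles with a parity rule.}
Divide the products into bundles of sizes $2,3,4,\ldots$, and let a customer buy, independently from each bundle, a uniformly random subset of even size.
All proper subsets of a bundle look like fair coin flips, so the maxent distribution on the bundle is uniform.
It puts half of its mass on purchases that never happen.
Thus one distribution can have an itemset with error $1/2$ for each of arbitrarily many sizes.
These failures are isolated, however: there is one bundle of each size.

{\bf Customer types.}
Suppose that each type of customer has a list of products, and buys each product on the list independently with probability $p$.
Nothing here resembles a parity rule.
But let $p=0.618\ldots$ be the positive solution of $1-p=p^2$.
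If $b$ of the products in an itemset are on the list, then buying exactly $a$ specified ones among them has probability $p^a(1-p)^{b-a}=p^{2b-a}$.
The exponent has the parity of $a$, whatever the list is.
We will see that this shifts the maxent estimate in the same direction for all lists, so the errors survive averaging over types and itemsets.

\subsection{Our results}

{\bf Problem definition.}
Let $I$ be a set of $n$ items and $P$ any distribution of transactions $\omega\subseteq I$, for instance the empirical distribution of a data set.
For an itemset $X$ of size $k\ge1$, let $\theta_X=\Pr[X\subseteq\omega]$ be its frequency and $P_X$ the distribution of $\omega\cap X$.
Let $Q_X$ be the distribution of largest entropy on the subsets of $X$ that gives every $Y\subsetneq X$ the frequency $\theta_Y$.
The maxent estimate $\theta^m_X$ is the frequency of $X$ under $Q_X$.
Define
\[
\err(X)=2^{k-1}\,|\theta^m_X-\theta_X| ,\qquad
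\varepsilon_k=\E_{|X|=k}\,\err(X),
\]
where the expectation is over a uniformly random $k$-itemset.

With this scaling, $\err(X)$ is the total variation distance between $P_X$ and $Q_X$.
It is also the error that matters for association rules: for any $i\in X$, it is the expected absolute error in the predicted probability that a random customer buys $i$, given which other items of $X$ she buys.
We also consider the entropy gap $\Delta_X=H(Q_X)-H(P_X)$.

{\bf Our contribution.}
The main result needs no assumption on the data.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for every $n$ and every distribution of transactions over $n$ items,
\[
\sum_{k=1}^n\varepsilon_k\;\le\;\sum_{k=1}^n\E_{|X|=k}\sqrt{\Delta_X}\;\le\;C .
\]
\end{theorem}

The parity bundles show that the mean over itemsets cannot be replaced by a maximum.
A bound for each itemset does hold when some purchases go unrecorded at random.
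Call $P$ \emph{$\gamma$-thinned} if it arises by drawing a transaction from an arbitrary distribution and then deleting each of its items independently with probability $\gamma$.
Such a distribution is also $\gamma'$-thinned for every $\gamma'\le\gamma$.

\begin{theorem}\label{thm:thin}
If $P$ is $\gamma$-thinned with $0<\gamma\le1/2$, then every itemset $X$ of size $k$ satisfies
$\err(X)\le\sqrt{\Delta_X}\le 13/(\gamma\sqrt k)$.
\end{theorem}

One construction matches both theorems.

\begin{theorem}\label{thm:low}
There are constants $c>0$ and $K_0$ such that for all integers $K\ge K_0$, $1\le L\le K$ and $n\ge K+L-1$, some distribution over $n$ items satisfies
\[
\frac1L\sum_{k=K}^{K+L-1}\varepsilon_k\;\ge\;\frac{c}{L+\sqrt K}.
\]
This distribution is $\gamma_0$-thinned, where $\gamma_0=(3-\sqrt5)/2=0.381\ldots$
\end{theorem}

For large $K$ this determines two worst-case rates.
a) Over all distributions, the largest mean error on the sizes $K,\ldots,K+L-1$ is $\Theta(1/L)$ whenever $\sqrt K\le L\le K$.
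In particular, it is $\Theta(1/K)$ for a random itemset whose size is uniform in $[K,2K)$.
b) Over $\gamma$-thinned distributions with fixed $0<\gamma\le\gamma_0$, the largest error at the single size $K$ is $\Theta(1/\sqrt K)$, both for the worst itemset and on average.

For arbitrary distributions and $L$ much smaller than $\sqrt K$ the bounds do not meet.
In particular we leave open whether $\sup_P\varepsilon_k$ tends to $0$.
The theorems describe the dependence on the itemset size, and their constants are too weak to be informative for triples.
They do not bound the relative error for a rare itemset.

{\bf Overview.}
Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:base} derives the bounds that follow from known methods.
Theorems~\ref{thm:main} and~\ref{thm:thin} are proved in Section~\ref{sec:ent}, and Theorem~\ref{thm:low} in Section~\ref{sec:low}.

\subsection{Related work}\label{sec:rel}

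The distribution $Q_X$ is the classical fit of a contingency table without highest-order interaction.
It goes back to Bartlett~\cite{Bartlett} for three variables, and Good~\cite{Good} derived it from maximum entropy.
In data mining, Meo~\cite{Meo} and Tatti~\cite{Tatti} score an itemset by its deviation from the maxent estimate, and Pavlov, Mannila and Smyth~\cite{PMS} use maxent models to answer queries.
Besides their experiments, Pagh and Stöckel~\cite{PS} give an explicit approximation to the estimate for rare triples and bound its sensitivity to errors in the input.
That analysis does not address the distance from the estimate to the true frequency.

Calders and Goethals~\cite{CG} determined the interval of values of $\theta_X$ that are consistent with the proper subsets.
They showed that its length at least halves when an item is added to $X$.

The gap $\Delta_X$ is the \emph{connected information} of highest order, in the terminology of Schneidman, Still, Berry and Bialek~\cite{SSBB}.
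Merchan and Nemenman~\cite{MN} study the success of low-order maxent models on random networks.
Arnese and Lacker~\cite{AL} show that typical small marginals are nearly independent, assuming log-concavity or a variance inequality.

The closest tool that applies to every distribution is the \emph{pinning lemma} of Montanari~\cite{Mon} and Raghavendra and Tan~\cite{RT}.
It says that conditioning on a suitable number, at most $L$, of random variables brings the average mutual information of a pair down to $\Oh(1/L)$, and so the average absolute covariance down to $\Oh(1/\sqrt L)$.
Allen, O'Donnell and Zhou conjectured that the covariance rate can be improved to $\Oh(1/L)$ (see~\cite{AO}).
Jain, Koehler and Risteski~\cite{JKR} refuted this and showed that $1/\sqrt L$ is optimal.

{\bf Comparisons.}
The pinning argument bounds the sum over $k$ of $\E\,\Delta_X$, and we know of no better earlier bound for arbitrary data.
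Theorem~\ref{thm:main} bounds the sum of $\E\sqrt{\Delta_X}$.
So the rate $1/L$, which is false for conditional covariances, holds for the maxent error.
We borrow from the pinning lemma the idea of a potential that telescopes over the itemset sizes.
The new ingredient is a cancellation between different values of the conditioned variables (Lemma~\ref{lem:lin}), which removes the term responsible for the square root.
The lower bound rests on a periodic fluctuation of the kind known from the St.~Petersburg game~\cite{ML} and from harmonic sums~\cite{FGD}.
The golden ratio ties the phase of this fluctuation to the parity of the purchase.

\section{Errors of itemset frequency estimates}\label{sec:up}

\subsection{Preliminaries}\label{sec:prel}

Logarithms are natural.
A \emph{pattern} on $X$ is a subset $x\subseteq X$, and $\avg{\cdot}$ is the uniform average over patterns.
The \emph{density} of $P_X$ and the \emph{parity} are
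\[
g_X(x)=2^{|X|}\Pr[\omega\cap X=x],\qquad \chi_X(x)=(-1)^{|X\setminus x|}.
\]
We evaluate these functions on a larger set by first intersecting it with $X$.
For $Y\subseteq X$, averaging $g_X$ over the items of $X\setminus Y$ gives $g_Y$.
Put
\[
\mu(X)=\min_x g_X(x),\qquad \Phi(X)=\exp\left(\tfrac14\avg{\log g_X}\right),
\]
with $\Phi(X)=0$ if $\mu(X)=0$.
By Jensen's inequality, for $Y\subseteq X$,
\begin{equation}\label{eq:jensen}
\begin{gathered}
\mu(X)\le\mu(Y)\le\Phi(Y)^4,\qquad \Phi(X)\le\Phi(Y)\le1,\\
\avg{1/g_Y}\ge\Phi(Y)^{-4}\quad\text{if } g_Y>0 .
\end{gathered}
\end{equation}
When $g_X>0$ everywhere, the \emph{interaction} of $X$ is
\[
T_X=\avg{\chi_X\log g_X}.
\]

\begin{fact}[see \cite{CG} or {\cite[Lemma 1]{PS}}]\label{fa:line}
The distributions on patterns that give each $Y\subsetneq X$ the frequency $\theta_Y$ are those with density $g_X-t\chi_X$, where $t$ ranges over the interval on which this function is nonnegative.
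\end{fact}

Let $t_X$ be the parameter of $Q_X$.
Every pattern has its probability changed by $\pm2^{-k}t_X$, so $\err(X)=|t_X|/2$, which is the total variation distance.
Now let $Y=X\setminus\{i\}$.
The two extensions of a pattern $y$ on $Y$ have opposite parities, and their densities sum to $2g_Y(y)$.
Therefore
\begin{equation}\label{eq:tmu}
|t_X|\le2\mu(Y).
\end{equation}
If $g_Y>0$, the conditional probabilities of $i$ given $y$ under $P_X$ and $Q_X$ differ by $|t_X|/(2g_Y(y))$.
The mean of this under $P_Y$ is again $\err(X)$.

\begin{fact}[Hoeffding~\cite{Hoeffding}]\label{fa:hoef}
Take $m$ values in $[-1,1]$, either independent or sampled without replacement from a finite list.
Their mean exceeds its expectation by more than $a>0$ with probability at most $e^{-ma^2/2}$, and likewise for falling short.
\end{fact}

The binary entropy function $h$ satisfies $h(d)\le2\sqrt d$.
As it is concave and symmetric, $|h(u)-h(v)|\le h(|u-v|)\le2\sqrt{|u-v|}$.

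\subsection{Bounds by deduction and by conditioning}\label{sec:base}

We record two known arguments for comparison.

Deduction~\cite{CG} places both $\theta_X$ and $\theta_X^m$ in an interval of length at most $2^{1-k}$, which gives $\err(X)\le1$.
For the uniform distribution the interval has exactly this length for every itemset, so its length alone gives nothing more.
For a data set of $m<2^{k-1}$ transactions, \eqref{eq:tmu} gives $\varepsilon_k=0$.
Errors at size $k$ thus require a population of size exponential in $k$.

For the conditioning argument, let $i,j\in X$ be distinct.
Submodularity of entropy, applied to $Q_X$, gives
\[
H(Q_X)\le H(P_{X\setminus\{i\}})+H(P_{X\setminus\{j\}})-H(P_{X\setminus\{i,j\}}).
\]
With $H_k=\E_{|X|=k}H(P_X)$ we get $\E_{|X|=k}\Delta_X\le(H_{k-1}-H_{k-2})-(H_k-H_{k-1})$.
The sum over $k\ge2$ is at most $\log2$, as in the pinning lemma.
By Lemma~\ref{lem:basic}(a) below and Cauchy--Schwarz, the mean of $\varepsilon_k$ over $L$ sizes is $\Oh(1/\sqrt L)$.

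\subsection{The error of the maximum entropy estimate}\label{sec:ent}

The error is small if some pattern on a proper subset is very rare, or if the interaction is small.

\begin{lemma}\label{lem:basic}
Let $Y\subsetneq X$. Then
\begin{enumerate}
\item[(a)] $t_X^2\le2\Delta_X$, and hence $\err(X)\le\sqrt{\Delta_X}$;
\item[(b)] $\Delta_X\le2\sqrt{\mu(Y)}$;
\item[(c)] $\Delta_X\le T_X^2/(2\avg{1/g_Y})$, provided $g_X>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If the interval of Fact~\ref{fa:line} is a single point, then $t_X=\Delta_X=0$.
Otherwise consider on this interval the continuous function
\begin{equation}\label{eq:f}
f(t)=\avg{(g_X-t\chi_X)\log(g_X-t\chi_X)}.
\end{equation}
It is minimized at $t_X$, and $\Delta_X=f(0)-f(t_X)$.
In the interior of the interval the density is positive, and
\[
f'(t)=-\avg{\chi_X\log(g_X-t\chi_X)},\qquad
f''(t)=\avg{\frac1{g_X-t\chi_X}}\ge\avg{\frac1{g_Y}}\ge1.
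\]
Here we used Jensen's inequality and the fact that $g_X-t\chi_X$ averages to $g_Y$.
Strong convexity at the minimizer gives (a).
If $g_X>0$, then $f(t)\ge f(0)-T_Xt+\avg{1/g_Y}t^2/2$, and minimizing the right side gives (c).

For (b) we may assume $Y=X\setminus\{i\}$ by~\eqref{eq:jensen}, and $g_Y>0$ by~\eqref{eq:tmu}.
The chain rule for entropy and the bound on $h$ give
\[
\Delta_X\le\avg{g_Y\cdot2\sqrt{|t_X|/(2g_Y)}}\le\sqrt{2|t_X|}\le2\sqrt{\mu(Y)},
\]
where the last step is~\eqref{eq:tmu}.\qed
\end{proof}

\subsubsection{Maxent on random itemsets}

{\bf High-level description.}
We split $X$ into a large part $Y$ and a part $Z$ of five items, and expand $\log(g_X/g_Y)$ to first order.
The remainder has constant sign, and it is paid for by the decrease of $\Phi$ from $Y$ to $X$.
The linear term could be as large as the square root of this decrease if we bounded it separately for each pattern on $Y$.
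Instead we sum over the patterns first and then square.
This produces two transactions that agree on about half of $Y$.
Since $Y$ is random, they agree on about half of the other items too, and their parities on a random $Z$ are nearly uncorrelated.

If $g_Y>0$, put $P^Y(\omega)=P(\omega)/g_Y(\omega)$.
This is a probability distribution on transactions, and under it $\omega\cap Y$ is uniform.
For $Z$ disjoint from $Y$ let
\[
A(Y,Z)=\E_{\omega\sim P^Y}\,\chi_{Y\cup Z}(\omega).
\]

\begin{lemma}\label{lem:split}
Let $X$ be the disjoint union of $Y$ and $Z\neq\emptyset$, and let $g_Y>0$. Then
\[
\sqrt{\Delta_X}\le|A(Y,Z)|+4\,(\Phi(Y)-\Phi(X)).
\]
\end{lemma}
\begin{proof}
Let $q=g_X/g_Y$ and $\rho=-\avg{\log q}\in[0,\infty]$, so that
\[
\Phi(Y)-\Phi(X)=(1-e^{-\rho/4})\,\Phi(Y).
\]
We use that $4(1-e^{-1/2})>\sqrt2$.
If $\rho\ge2$, the claim follows since $\sqrt{\Delta_X}\le\sqrt2\,\Phi(Y)$ by Lemma~\ref{lem:basic}(b) and~\eqref{eq:jensen}.

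If $\rho<2$, then $g_X>0$.
A function of the pattern on $Y$ is orthogonal to $\chi_X$, so
$T_X=\avg{\chi_X\log q}$ and $A(Y,Z)=\avg{\chi_Xq}=\avg{\chi_X(q-1)}$.
Since $q-1-\log q\ge0$ and $\avg q=1$,
\[
|T_X-A(Y,Z)|\le\avg{q-1-\log q}=\rho .
\]
Lemma~\ref{lem:basic}(c) and~\eqref{eq:jensen} now give
\[
\sqrt{\Delta_X}\le|T_X|\,\Phi(Y)^2/\sqrt2\le|A(Y,Z)|+\rho\,\Phi(Y)/\sqrt2 .
\]
Finally $\rho/\sqrt2\le4(1-e^{-\rho/4})$ holds at $\rho=0$ and $\rho=2$, and so by concavity in between.\qed
\end{proof}

\begin{lemma}\label{lem:lin}
Let $Y$ be a uniformly random $s$-subset of $I$, and $Z$ a uniformly random $5$-subset of $I\setminus Y$.
Assume $d=\min(s,n-s)\ge5$, and call $Y$ \emph{good} if $\mu(Y)\ge d^{-5}$.
Then, with an absolute implied constant,
\[
\E\left[\,|A(Y,Z)|\,;\,Y\text{ good}\,\right]=\Oh\left(\left(\frac{\log d}{d}\right)^{5/4}\right).
\]
\end{lemma}
\begin{proof}
For two transactions $\omega,\omega'$ let $\xi_i=1$ if they agree on item $i$, and $\xi_i=-1$ otherwise.
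Write $\bar\xi_S$ for the mean of $\xi_i$ over $i\in S$.
Let $r=n-s$ and $u=\bar\xi_{I\setminus Y}$.
For a fixed good $Y$ and independent $\omega,\omega'\sim P^Y$,
\begin{equation}\label{eq:square}
\E_Z\,A(Y,Z)^2=\E_{\omega,\omega'}\,\E_Z\prod_{i\in Y\cup Z}\xi_i
\le\E_{\omega,\omega'}\Bigl|\E_Z\prod_{i\in Z}\xi_i\Bigr| .
\end{equation}

We bound the inner expectation by a standard estimate for elementary symmetric polynomials.
Multiplied by $\binom r5$, it is the coefficient of $z^5$ in $\prod_{i\notin Y}(1+\xi_iz)$.
Since $|1+\xi_iz|^2\le\exp(2\xi_i\operatorname{Re}z+|z|^2)$, this product has modulus at most $\exp(r|u||z|+r|z|^2/2)$.
On the circle $|z|=1/(r|u|+\sqrt r)$ this is at most $e$.
Cauchy's estimate and $\binom r5\ge(r/5)^5$ give
\begin{equation}\label{eq:sym}
\Bigl|\E_Z\prod_{i\in Z}\xi_i\Bigr|\le\min\left\{1,\;e\,5^5\bigl(|u|+r^{-1/2}\bigr)^5\right\}.
\end{equation}

It remains to show that $u$ is small.
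Let $\nu$ be the measure, of total mass at most $1$, that gives each triple $(Y,\omega,\omega')$ with $Y$ good the mass $\binom ns^{-1}P^Y(\omega)P^Y(\omega')$.
Put $a=\sqrt{26\log d/d}$, so that $e^{-da^2/2}=d^{-13}$.

Under $\nu$, given $Y$, the signs $\xi_i$ with $i\in Y$ are independent and uniform.
By Fact~\ref{fa:hoef},
\[
\nu\{|\bar\xi_Y|>a\}\le2d^{-13}.
\]
Next, $P^Y\le d^5P$ for good $Y$.
So $\nu$ is at most $d^{10}$ times the product measure under which $Y$ is uniform and $\omega,\omega'\sim P$.
Under the product measure, given $\omega$ and $\omega'$, each of $Y$ and $I\setminus Y$ is a sample of at least $d$ items without replacement.
By Fact~\ref{fa:hoef} again,
\[
\nu\{|\bar\xi_Y-\bar\xi_I|>a\}+\nu\{|u-\bar\xi_I|>a\}\le4d^{10}d^{-13}.
\]
Hence $\nu\{|u|>3a\}\le6d^{-3}$.
With~\eqref{eq:square} and~\eqref{eq:sym} we obtain
\[
\E\left[A(Y,Z)^2;\,Y\text{ good}\right]\le6d^{-3}+e\,5^5(3a+d^{-1/2})^5=\Oh\bigl((\log d/d)^{5/2}\bigr),
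\]
and Cauchy--Schwarz finishes the proof.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
The first inequality is Lemma~\ref{lem:basic}(a).
Each size $k<10$ contributes at most $\sqrt2$ to the second sum, by Lemma~\ref{lem:basic}(b) with $Y=\emptyset$.

For $10\le k\le n$, draw $Y$ and $Z$ as in Lemma~\ref{lem:lin} with $s=k-5$.
Then $X=Y\cup Z$ is a uniformly random $k$-itemset, and $d=d_k=\min(k-5,n-k+5)\ge5$.
If $Y$ is not good, Lemma~\ref{lem:basic}(b) gives $\sqrt{\Delta_X}\le\sqrt2\,d^{-5/4}$.
If $Y$ is good we apply Lemma~\ref{lem:split}.
Let $\Phi_k=\E_{|X|=k}\Phi(X)\in[0,1]$.
As $\Phi(Y)\ge\Phi(X)$ always holds, Lemma~\ref{lem:lin} yields
\[
\E_{|X|=k}\sqrt{\Delta_X}\le4(\Phi_{k-5}-\Phi_k)+\Oh\bigl((\log d_k/d_k)^{5/4}\bigr).
\]
The first terms telescope to at most $20$.
Each value of $d$ occurs for at most two sizes $k$, and $\sum_d(\log d/d)^{5/4}$ converges.\qed
\end{proof}

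\subsubsection{Maxent on thinned inputs}

For a fixed itemset there is no random choice of $Y$ and $Z$ to exploit.
We use instead that a thinned distribution depends mildly on the deletion rate: the logarithmic derivative with respect to $\gamma$ is a sum of up to $k$ terms, yet it has size only about $\sqrt k$.
Below, $x+i$ means $x\cup\{i\}$, and $i$ ranges over $X$.

\begin{lemma}\label{lem:score}
Let $P$ be $\gamma$-thinned with $0<\gamma<1$, let $|X|=k\ge2$, and suppose $g=g_X>0$.
With $\Lambda=\avg{1/g}$ we have $T_X^2\le9\Lambda/(\gamma k)$.
\end{lemma}
\begin{proof}
Let $B$ be the pattern on $X$ before deletion, so that
\begin{equation}\label{eq:thin}
P_X(x)=\E\left[\mathbf 1\{x\subseteq B\}\,(1-\gamma)^{|x|}\gamma^{|B|-|x|}\right].
\end{equation}
Define $S(x)=\sum_{i\notin x}g(x+i)/g(x)-|x|$.
By~\eqref{eq:thin}, conditioning on the pattern $x$ after deletion,
\[
S(x)=\frac{1-\gamma}{\gamma}\,\E\bigl[\,|B|-|x|\bigm|x\,\bigr]-|x|
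=\frac1\gamma\,\E\bigl[(1-\gamma)|B|-|x|\bigm|x\,\bigr].
\]
Given $B$, the size $|x|$ has mean $(1-\gamma)|B|$ and variance at most $\gamma k$.
Hence $\avg{gS^2}\le k/\gamma$, and Cauchy--Schwarz gives $\avg{|S|}\le\sqrt{\Lambda k/\gamma}$.

Let $F=\log g$ and $\delta_i(x)=F(x+i)-F(x)$.
Then $S=S_1+S_2+(k-2|x|)$, where
\[
S_1=\sum_{i\notin x}\delta_i,\qquad S_2=\sum_{i\notin x}\bigl(e^{\delta_i}-1-\delta_i\bigr)\ge0.
\]
Pairing $x$ with $x+i$ shows that
\[
\avg{\chi_XS_1}=-kT_X,\qquad \avg{S_1}=\avg{(2|x|-k)F}.
\]
Since $F^2\le g+1/g-2$, we have $\avg{F^2}\le\Lambda$, and so $|\avg{S_1}|\le\sqrt{k\Lambda}$.
The function $k-2|x|$ is orthogonal to $1$ and, as $k\ge2$, to $\chi_X$.
Therefore
\[
k|T_X|\le\avg{|S|}+\avg{S_2}=\avg{|S|}+\avg S-\avg{S_1}\le3\sqrt{\Lambda k/\gamma},
\]
as claimed.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:thin}]
By Lemma~\ref{lem:basic}(b) we may assume $k\ge2$.
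The uniform distribution $U$ is $\gamma$-thinned because $\gamma\le1/2$, and hence so is $P'=(1-k^{-2})P+k^{-2}U$.
We mark quantities belonging to $P'$ with a prime.
The mixture $(1-k^{-2})Q_X+k^{-2}U_X$ has the same proper subset frequencies as $P'_X$, so $H(Q'_X)\ge H(Q_X)$ by concavity.
Also $H(P'_X)\le H(P_X)+k^{-1}\log2+h(k^{-2})$.
Thus $\Delta_X\le\Delta'_X+3/k$.

Let $g=g'_X\ge k^{-2}$, $\Lambda=\avg{1/g}$ and $\kappa=\max_i\langle1/g'_{X\setminus\{i\}}\rangle\ge1$.
For $i\notin x$, \eqref{eq:thin} gives $g(x+i)\le g(x)(1-\gamma)/\gamma$, so $g'_{X\setminus\{i\}}(x)\le g(x)/(2\gamma)$.
Hence $\kappa\ge4\gamma\avg{\mathbf 1\{i\notin x\}/g}$ for each $i$.
Averaging over $i$,
\[
\kappa\ge4\gamma\avg{\frac{k-|x|}{k\,g}}\ge\gamma\avg{\frac{\mathbf 1\{|x|\le3k/4\}}{g}}.
\]
By Fact~\ref{fa:hoef}, the patterns with $|x|>3k/4$ contribute at most $k^2e^{-k/8}\le35$ to $\Lambda$.
So $\Lambda\le36\kappa/\gamma$.
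Lemmas~\ref{lem:basic}(c) and~\ref{lem:score} give $\Delta'_X\le162/(\gamma^2k)$, and therefore $\Delta_X\le163/(\gamma^2k)$.\qed
\end{proof}

\section{Lower Bound Results}\label{sec:low}

We now analyze the customer types of the introduction.
Throughout,
\[
p=\frac{\sqrt5-1}{2}=1-\gamma_0,\qquad
\lambda=\frac{\log2}{\log(1/p)}=1.44\ldots,\qquad
\alpha=\frac{\lambda-\frac12-p}{2}=0.16\ldots
\]
Note that $1-p=p^2$ and $1/p=1+p$.

{\bf Overview of the construction.}
We add to the uniform distribution many customer types with random lists.
The weights of the types differ by even powers of $p$.
Up to a common factor, each type then contributes an even power of $p$ to patterns of even size and an odd power to patterns of odd size, whenever it contributes at all.
The expected density is the same on all patterns, but its expected logarithm is not.
The difference is governed by the function in the next lemma.

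\subsection{Random customer types}

Let $b(z)=\log(1+z)/z$, which decreases from $1$ to $0$ on $(0,\infty)$, and let
\[
\Psi(\sigma)=\sum_{y\in\mathbb Z}(-1)^y\left(b(p^{y+1-\sigma})-b(p^{y-\sigma})\right).
\]

\begin{lemma}\label{lem:osc}
The function $|\Psi|$ is continuous, has period $1$, is at most $1$, and is not identically zero.
\end{lemma}
\begin{proof}
The differences in the sum are positive and add up to $1$, and shifting $y$ gives $\Psi(\sigma+1)=-\Psi(\sigma)$.

Replace $p^{-\sigma}$ by a complex variable $z\notin(-\infty,0]$, using the principal logarithm.
On this domain $b(\zeta)=1+\Oh(|\zeta|)$ for small $|\zeta|$ and $b(\zeta)=\Oh(\log|\zeta|/|\zeta|)$ for large $|\zeta|$.
So the series converges uniformly when $|z|$ is bounded away from $0$ and $\infty$, and its sum is analytic.
Let $z\to-1$ within the domain.
The two occurrences of $b(z)$, at $y=0$ and $y=-1$, contribute $-2b(z)$, which is unbounded.
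The rest stays bounded, because $zp^y$ stays away from $-1$ for $y\ne0$.
The sum is thus a nonzero analytic function, and it cannot vanish on the whole positive axis.\qed
\end{proof}

Fix the absolute constants
\[
\eta=\frac18\int_0^1|\Psi(\sigma)|\,d\sigma\in(0,\tfrac18],\qquad C_0=2/\sqrt\eta .
\]
Given $K$ and $L$, let $J$ be the set of integers in
\[
\bigl[\,\alpha K-C_0\sqrt K,\;\alpha(K+L)+C_0\sqrt K\,\bigr],
\]
and let $M=|J|=\Oh(L+\sqrt K)$.
We take $K$ large enough that all $j\in J$ are positive.
For a parameter $\vartheta\in[0,1]$ to be chosen later, put $w_j=p^{2j+\vartheta}\le1$.

Independently for each $j\in J$, create a Poisson number of types, with mean $\eta/(Mw_j)$, and give each of them weight $w_j$.
Each type $\tau$ receives an independent list $B_\tau\subseteq I$, which contains each item independently with probability $1/(2p)$.
Let $\pi_B$ be the distribution obtained by keeping each item of $B$ independently with probability $p$.
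Let $w(\tau)$ be the weight of $\tau$, let $W=\sum_\tau w(\tau)$, and define
\begin{equation}\label{eq:P}
P=\frac1{1+W}\Bigl(U+\sum_\tau w(\tau)\,\pi_{B_\tau}\Bigr).
\end{equation}
Every outcome of this construction is $\gamma_0$-thinned.
We have $\E W=\eta$ and $\operatorname{Var}W=\sum_j\eta w_j/M\le\eta$, so
\begin{equation}\label{eq:W}
\E(1+W)^2\le2.
\end{equation}

\subsection{The interaction of a fixed itemset}

\begin{lemma}\label{lem:mean}
Let $K$ be larger than a suitable absolute constant, let $1\le L\le K$, and let $X$ have size $k\in[K,K+L)$.
Then the expectation over the construction satisfies
\[
|\E\,T_X|\ge\frac\eta M\left(\frac{|\Psi(\lambda k-\vartheta)|}4-\eta\right).
\]
\end{lemma}
\begin{proof}
Put $\sigma=\lambda k-\vartheta$, and write $\pi_B(x)$ for the probability of the pattern $x$ on $X$ under $\pi_B$.
With $G(x)=\sum_\tau w(\tau)2^k\pi_{B_\tau}(x)$ we have $g_X=(1+G)/(1+W)$, and so
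\begin{equation}\label{eq:TG}
T_X=\avg{\chi_X\log(1+G)}.
\end{equation}

\emph{The distribution of $G(x)$.}
For a random list $B$, the number $\pi_B(x)$ is a product of independent factors, one for each $i\in X$.
If $i\in x$, the factor is $p$ when $i\in B$ and $0$ otherwise.
If $i\notin x$, it is $p^2$ when $i\in B$ and $1$ otherwise.
Multiplying each nonzero value by twice its probability gives $1$ in the first case.
In the second case it gives $p$ and $2-1/p=1-p$, respectively.

Accordingly, define independent variables $\ell_i$ as follows.
For $i\in x$ let $\ell_i=1$.
For $i\notin x$ let $\ell_i=2$ with probability $p$, and $\ell_i=0$ otherwise.
With $\ell=\sum_i\ell_i$, every function $\phi$ with $\phi(0)=0$ satisfies
\[
\E_B\,\phi\bigl(2^k\pi_B(x)\bigr)=\E\left[\frac{\phi(2^kp^\ell)}{2^kp^\ell}\,\Big|\,x\right].
\]
Let $j$ be uniform in $J$ and independent of $\ell$, and put $N=\ell+2j$.
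Then $w_j2^kp^\ell=p^{N-\sigma}$ and $N\equiv|x|\pmod2$.
Let $\beta(z)=(1-e^{-z})/z$, which decreases from $1$ to $0$.
The Laplace transform of a compound Poisson variable gives, for $s>0$,
\[
\E\,e^{-sG(x)}=\exp\Bigl(-\sum_{j\in J}\frac{\eta}{Mw_j}\,\E_B\bigl[1-e^{-sw_j2^k\pi_B(x)}\bigr]\Bigr)
=e^{-\eta sV_x(s)},
\]
where $V_x(s)=\E[\beta(sp^{N-\sigma})\mid x]\in[0,1]$.

Now use $\log(1+z)=\int_0^\infty e^{-s}(1-e^{-sz})\,ds/s$.
This also says that $b(z)=\int_0^\infty e^{-s}\beta(sz)\,ds$.
With $\varrho(z)=e^{-z}-1+z$ we get
\begin{equation}\label{eq:expand}
\begin{gathered}
\E\log(1+G(x))=\eta\,\E\bigl[b(p^{N-\sigma})\bigm|x\bigr]-R(x),\\
R(x)=\int_0^\infty e^{-s}\varrho(\eta sV_x(s))\,\frac{ds}s .
\end{gathered}
\end{equation}

\emph{The remainder.}
Let $i\notin x$.
Couple the variables for $x$ and $x+i$ so that only $\ell_i$ differs, and let $N_0=N-\ell_i$.
Both values of $N$ lie in $[N_0,N_0+2]$.
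The function $v(y)=\beta(sp^{y-\sigma})$ is increasing with values in $[0,1]$, so
\[
|V_{x+i}(s)-V_x(s)|\le\E\bigl[v(N_0+2)-v(N_0)\bigr]\le1/M,
\]
because the average over $j$ telescopes.
As $0\le\varrho'(z)\le z$, it follows that $|R(x+i)-R(x)|\le(\eta^2/M)\int_0^\infty se^{-s}\,ds=\eta^2/M$.
Pairing $x$ with $x+i$ gives
\begin{equation}\label{eq:rem}
|\avg{\chi_XR}|\le\eta^2/(2M).
\end{equation}

\emph{The main term.}
Let $u(y)=b(p^{y-\sigma})$, which increases from $0$ to $1$, and let $x$ be uniform.
The main term of~\eqref{eq:expand} contributes $(-1)^k\eta\,\E[(-1)^Nu(N)]$ to $\E\,T_X$.
The $\ell_i$ are now independent, and take the values $0,1,2$ with probabilities $(1-p)/2$, $1/2$, $p/2$.
Let $\ell'$ be the sum of $k-1$ of them, and put
\[
D(l)=\sum_{j\in J}\bigl(u(l+2j+1)-u(l+2j)\bigr).
\]
Averaging over $j$ and over the remaining $\ell_i$ gives
\begin{equation}\label{eq:mainterm}
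\E[(-1)^Nu(N)]=\frac1{2M}\,\E\Bigl[(-1)^{\ell'}\bigl(pD(\ell'+1)-(1-p)D(\ell')\bigr)\Bigr].
\end{equation}
Let $D_\infty(l)$ be the same sum as $D(l)$, taken over all $j\in\mathbb Z$.
It depends only on the parity of $l$, and $D_\infty(0)-D_\infty(1)=\Psi(\sigma)$.
The parity of $\ell'$ is uniform.
So with $D_\infty$ in place of $D$, the expectation on the right of~\eqref{eq:mainterm} equals $-\Psi(\sigma)/2$.

To bound the cost of this replacement, let $j_-=\min J$ and $j_+=\max J$.
Since $u$ is increasing,
\begin{equation}\label{eq:tail}
0\le D_\infty(l)-D(l)\le\min\{1,\;u(l+2j_-)+1-u(l+2j_+)\}.
\end{equation}
The variable $\ell'-\sigma$ has mean within $2$ of $-2\alpha k$, and variance at most $2K$.
By Chebyshev's inequality it is within $C_0\sqrt K$ of its mean, except with probability $2/C_0^2=\eta/2$.
In that event both $l=\ell'$ and $l=\ell'+1$ satisfy
\[
l+2j_--\sigma\le5-C_0\sqrt K,\qquad l+2j_+-\sigma\ge C_0\sqrt K-5,
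\]
and so the right side of~\eqref{eq:tail} is at most $\eta/2$ when $K$ is large.
The replacement therefore changes the expectation by at most $\eta$.
Thus the main term contributes at least $\frac{\eta}{2M}(|\Psi(\sigma)|/2-\eta)$ in absolute value.
Together with~\eqref{eq:rem} this proves the lemma.\qed
\end{proof}

\begin{lemma}\label{lem:conv}
For every outcome of the construction and every nonempty $X$, we have $|T_X|\le4(1+W)^2\err(X)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:P}, $g_X\ge1/(1+W)$.
Suppose first that $|t_X|\le1/(2(1+W))$.
Then $g_X-t\chi_X\ge1/(2(1+W))$ for $|t|\le|t_X|$.
So the function $f$ of~\eqref{eq:f} has $f'(t_X)=0$, and $f''\le2(1+W)$ between $0$ and $t_X$.
This gives $|T_X|=|f'(0)|\le2(1+W)|t_X|$.
Otherwise~\eqref{eq:TG} gives $|T_X|\le\avg G=W\le2W(1+W)|t_X|$.
In both cases the claim follows from $|t_X|=2\err(X)$.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:low}]
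For each $k$, the mean of $|\Psi(\lambda k-\vartheta)|$ over $\vartheta\in[0,1]$ is $8\eta$.
So we can fix $\vartheta$ for which its average over $K\le k<K+L$ is at least $8\eta$.
By Lemma~\ref{lem:mean}, the average of $\E|T_X|$ over these sizes, and over the itemsets of each size, is at least $\eta^2/M$.

Let $\bar\varepsilon=\frac1L\sum_{k=K}^{K+L-1}\varepsilon_k$.
Lemma~\ref{lem:conv} gives $\E[(1+W)^2\,\bar\varepsilon\,]\ge\eta^2/(4M)$.
By~\eqref{eq:W}, some outcome has $\bar\varepsilon\ge\eta^2/(8M)$.
Since $M=\Oh(L+\sqrt K)$, the theorem follows.\qed
\end{proof}

The distribution~\eqref{eq:P} is positive, and each $t_X$ depends continuously on a positive distribution.
Approximating it by a rational one shows that the lower bound, with $c/2$ in place of $c$ and without the thinning property, also holds for a finite data set.

\end{document}
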